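\documentclass[12pt]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Slin}{S^{\mathrm{Lin}}}
\newcommand{\vlin}{v^{\mathrm{Lin}}}
\newcommand{\slin}{s^{\mathrm{Lin}}}
\newcommand{\leC}{\leq_{\mathbb{C}}}
\newcommand{\geC}{\geq_{\mathbb{C}}}
\newcommand{\SOC}{\mathrm{SOC}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\ab}{\mathrm{abs}}
\DeclareMathOperator{\val}{val}

\begin{document}

\begin{frontmatter}

\title{Multi-stage Stochastic Alternating Current Optimal Power Flow:
A Short Proof of the Vanishing Relaxation Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Grangereau, van Ackooij and Gaubert:
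once finitely many linear constraints are added, the multi-stage stochastic
Alternating Current Optimal Power Flow (AC OPF) problem on a passive radial
network has the same value as its second-order cone relaxation. The original
proof iterates a forward-backward sweep and passes to the limit. We fix the
injections and minimize the sum of the squared currents. Lowering the current
in one line cannot violate the cone constraint of another, so every cone
constraint is tight at the minimum. The a posteriori bound on the relaxation
gap and the a priori exactness condition follow, also in the presence of
transformers with fixed taps.
\end{abstract}

\begin{keyword}
Optimal Power Flow \sep multistage stochastic optimization \sep
second-order cone relaxation \sep least element
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Motivation}
The operator of a distribution feeder with solar panels and batteries must
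schedule the batteries before future production is known, while keeping
voltages and currents within limits. This leads to an Optimal Power Flow
problem with one copy of the non-convex power flow equations at each node of a
scenario tree. A convex relaxation makes the problem tractable, but the schedule
it returns is useful only if the physical network can realize it at the
announced cost. It is therefore desirable to have a guarantee of this whose
proof is easy to check, and easy to check again when the model changes.

\subsection{Optimal Power Flow Problem}
In the Branch Flow Model of a radial network \cite{BW,FL}, the only non-convex
constraints are one quadratic equality per line. The Second-Order Cone (SOC)
relaxation turns these into inequalities, and may lower the optimal value.
Huang, Wu, Wang and Zhao \cite{HWWZ} proved that it does not under a condition
limiting reverse power flows. Grangereau, van Ackooij and Gaubert \cite{GAG}
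extended this to multi-stage stochastic problems with storage and general
monotone costs. Their main result \cite[Theorem~1]{GAG} states that a linear
restriction $(P')$ of the AC OPF problem $(P)$ has no relaxation gap.

\subsection{Contributions}
We reprove that result in full, see Theorem~\ref{thm:main}. The proof in
\cite{GAG} orders the buses by depth and defines a sweep which updates flows,
currents and voltages. It shows, by induction along the tree, that a sweep
preserves feasibility and moves five families of quantities monotonically. It
then iterates the sweep and identifies the limit as a power flow.

Our proof needs no sweep, no induction on its steps and no sequence of iterates.
For fixed injections, flows and squared voltages are affine in the squared
currents. The restriction on reverse flows makes the squared modulus of each
flow a \emph{polynomial with non-negative coefficients} in these variables, see
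Lemma~\ref{lem:monotone}. Hence the current of a line whose cone constraint is
slack can be lowered \emph{with all other currents and all injections at
non-root buses left unchanged}. A minimal vector of currents therefore has no
slack, see Lemma~\ref{lem:tight}. The only external fact used is that a
continuous function attains its minimum on a non-empty compact set.

\subsection{Related work}
The closest proofs are those of \cite{HWWZ,GAG}, both based on limits of
monotone sequences. Under different hypotheses, Gan, Li, Topcu and Low
\cite{GLTL} reach a contradiction from a single sweep. Their cost is strictly
increasing in the active power drawn at the root, and their model has no bounds
on currents or flows. The use of the linearized voltage as an upper bound comes
from their work. Farivar and Low \cite{FL} already lower the current of a single
slack line, but they compensate by changing the injections at its ends, which
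requires load over-satisfaction.

The affine elimination of flows and voltages is standard. Nick, Cherkaoui,
Le Boudec and Paolone \cite{NCLP} use it to build a contracting iteration.
The sign pattern of the resulting Jacobian is studied by Aolaritei, Bolognani
and D\"orfler \cite{ABD} and, under limited reverse flows, by Dai
\cite[Lemma~3.7]{Dai}. It is an infinitesimal counterpart of the monotonicity
used here. Dai combines such signs with regularity assumptions and Lagrange
multipliers to certify exactness at Karush--Kuhn--Tucker points.

The principle behind Lemma~\ref{lem:tight} is classical. It underlies Tarski's
fixed point theorem \cite{Tarski} and Tamir's least element theory for
Z-functions \cite{Tamir}. Dvijotham, Mallada and Simpson-Porco \cite{DMS} apply
Tarski's theorem to power flow, in the voltage variables and for a uniform ratio
of resistance to reactance. Our contribution is the observation that, in the
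current variables, this principle gives the theorem of \cite{GAG} directly.
None of the cited results is used in the proofs below.

\subsection{Outline of the paper}
Sections~\ref{sec:model} and~\ref{sec:restriction} recall the model and the
restriction of \cite{GAG}. Section~\ref{sec:gap} contains the whole proof of
the main theorem, followed by its consequences for $(P)$.
Section~\ref{sec:discussion} identifies the operating point produced by the
proof and treats transformers.

\subsection{Notation}
The network is a finite tree with bus set $\mathcal{B}$ and root $0$, and
$\N:=\mathcal{B}\setminus\{0\}$. The parent of $i\in\N$ is $\pi(i)$. The line
from $i$ to $\pi(i)$ is also called $i$, and has impedance $z_i$. We write $D_i$
for the set of strict descendants of $i$, which indexes the lines of the
sub-tree rooted at $i$ (the set $\mathcal{E}_i$ of \cite{GAG}), and $A_i$ for
the set of lines on the path from $i$ to $0$.

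For complex numbers, $a^*$ is the conjugate of $a$, and $a\leC b$ means
$\Re a\le\Re b$ and $\Im a\le\Im b$. Vectors are compared component-wise, and
monotonicity refers to these orders. The network is assumed \emph{passive}:
$z_i\geC0$ for all $i\in\N$. In particular,
$w\mapsto\Re(z_i^*w)=\Re z_i\,\Re w+\Im z_i\,\Im w$ is non-decreasing.

\section{The multistage stochastic AC OPF model}\label{sec:model}

\subsection{Formulation of the problem}
All variables are indexed by a time step $t$ and a scenario $\omega$, both
ranging over finite sets. We omit these indices where possible.

The \emph{schedule} $u=(s,p^{\inj},p^{\ab},q,X)$ lists, for the buses $i\in\N$,
the net complex injections, the powers injected and absorbed by the batteries,
the flexible reactive powers and the states of charge. It belongs to the set
$\mathcal{U}$ defined by
\begin{align*}
&s_i=p^{\inj}_i-p^{\ab}_i+\mathbf{i}q_i-s^d_i,\\
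&X_{i,t+1}=X_{i,t}
 +(\rho^{\ab}_ip^{\ab}_{i,t}-\rho^{\inj}_ip^{\inj}_{i,t})\Delta_t,
 \qquad X_{i,0}=x_i,\\
&0\le p^{\inj}_i\le\overline p^{\inj}_i,\quad
 0\le p^{\ab}_i\le\overline p^{\ab}_i,\quad
 \underline q_i\le q_i\le\overline q_i,\quad
 \underline X_i\le X_i\le\overline X_i.
\end{align*}
Here the random demand $s^d$, the coefficients $\rho$, the step lengths
$\Delta_t$, the initial charges $x_i$ and the bounds are data.

The remaining variables are the sending-end flows $S$, the injection $s_0$ at
the root, the squared voltage magnitudes $v$ and the squared current magnitudes
$\I$. For every $t$, $\omega$ and $i\in\N$, they satisfy the linear equations
\begin{align}
&S_i=s_i+\sum_{k:\,\pi(k)=i}(S_k-z_k\I_k),\label{eq:flow}\\
&0=s_0+\sum_{k:\,\pi(k)=0}(S_k-z_k\I_k),\label{eq:root}\\
&v_0=1,\qquad v_i-v_{\pi(i)}=2\Re(z_i^*S_i)-|z_i|^2\I_i,\label{eq:voltage}
\end{align}
the operating limits
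\begin{equation}\label{eq:limits}
\underline v_i\le v_i\le\overline v_i,\qquad
0\le\I_i\le\overline{\I}_i,\qquad |S_i|\le\overline S_i,
\end{equation}
and the non-convex equation
\begin{equation}\label{eq:tight}
\I_iv_i=|S_i|^2.
\end{equation}
Given a possibly random cost $C$, problem $(P)$ is to minimize
$\mathbb{E}[C(y)]$ over the non-anticipative points $y=(u,S,s_0,v,\I)$ which
satisfy $u\in\mathcal{U}$ and \eqref{eq:flow}--\eqref{eq:tight}. The value
$\val$ of a problem is its infimum, equal to $+\infty$ if it is infeasible.

\subsection{On the non-anticipativity constraints}
A \emph{node} of the scenario tree consists of a time $t$ and a class of
scenarios whose exogenous data agree up to time $t$. A point $y$ is
non-anticipative if $y_{t,\omega}$ depends only on the node of $(t,\omega)$.
Thus specifying such a point amounts to specifying one value at each node.

\subsection{Second-Order Cone relaxation}
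Problem $(P_{\SOC})$ is $(P)$ with \eqref{eq:tight} weakened to
\begin{equation}\label{eq:cone}
\I_iv_i\ge|S_i|^2.
\end{equation}

\section{Restriction of the feasible set}\label{sec:restriction}

\subsection{The restricted problem and its relaxation}
Fix $t$, $\omega$ and the injections $s\in\mathbb{C}^{\N}$. For
$\ell\in\mathbb{R}^{\N}$, the triangular system
\eqref{eq:flow}--\eqref{eq:voltage} with $\I=\ell$ has a unique solution.
Summing the power balances over sub-trees and the voltage differences along
paths gives
\begin{align}
S_i(\ell)&=s_i+\sum_{k\in D_i}(s_k-z_k\ell_k),\qquad
s_0(\ell)=-\sum_{k\in\N}(s_k-z_k\ell_k),\label{eq:S}\\
v_i(\ell)&=1+\sum_{k\in A_i}
 \bigl(2\Re(z_k^*S_k(\ell))-|z_k|^2\ell_k\bigr).\label{eq:v}
\end{align}
The Linearized DistFlow quantities are the values at $\ell=0$:
\[
\Slin:=S(0),\qquad \slin_0:=s_0(0),\qquad \vlin:=v(0).
\]
Problems $(P')$ and $(P'_{\SOC})$ are obtained from $(P)$ and $(P_{\SOC})$ by
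requiring, for every $t$ and $\omega$,
\begin{align}
&\vlin_i\le\overline v_i, && i\in\mathcal{B},\label{eq:Rv}\\
&\Re(z_k^*\Slin_i)\le0, && i\in\N,\ k\in D_i.\label{eq:RS}
\end{align}
These are linear constraints on $s$ alone. In \cite{GAG} the linearized
quantities are additional decision variables. As they are determined by $s$,
the two formulations are equivalent.

\subsection{A condition under which the restriction is redundant}
The next statement is \cite[Proposition~1]{GAG}. It is needed only for
Theorem~\ref{thm:apriori}.

\begin{proposition}\label{prop:redundant}
Suppose that, for all $t$ and $\omega$, the injections
$\overline s_i:=\overline p^{\inj}_i+\mathbf{i}\overline q_i-s^d_i$ satisfy
\eqref{eq:Rv} and \eqref{eq:RS}. Then $(P)$ and $(P')$ have the same feasible
set, and so do $(P_{\SOC})$ and $(P'_{\SOC})$.
\end{proposition}

\begin{proof}
Every schedule in $\mathcal{U}$ has $s\leC\overline s$. By \eqref{eq:S},
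\eqref{eq:v} and passivity, the left-hand sides of \eqref{eq:Rv} and
\eqref{eq:RS} are non-decreasing in $s$.
\end{proof}

\section{Vanishing relaxation gap for the restricted problem}\label{sec:gap}

In the two lemmas, $s\in\mathbb{C}^{\N}$ is a fixed vector of injections
satisfying \eqref{eq:RS}.

\begin{lemma}\label{lem:monotone}
On $\{\ell\ge0\}$, the functions $S_i(\ell)$ and $v_i(\ell)$ are non-increasing,
and the functions $s_0(\ell)$ and $|S_i(\ell)|$ are non-decreasing.
\end{lemma}

\begin{proof}
By passivity, \eqref{eq:S} gives the claims for $S_i$ and $s_0$, and then
\eqref{eq:v} gives the claim for $v_i$. Since
$S_i(\ell)=\Slin_i-\sum_{k\in D_i}z_k\ell_k$, we have
\begin{equation}\label{eq:square}
|S_i(\ell)|^2=|\Slin_i|^2+\sum_{k\in D_i}\bigl(-2\Re(z_k^*\Slin_i)\bigr)\ell_k
+\sum_{j,k\in D_i}\Re(z_j^*z_k)\,\ell_j\ell_k .
\end{equation}
All coefficients of this polynomial are non-negative, by \eqref{eq:RS} and
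passivity.
\end{proof}

Let $g_i(\ell):=\ell_iv_i(\ell)-|S_i(\ell)|^2$ be the slack in the cone
constraint of line $i$.

\begin{lemma}\label{lem:tight}
If $\I\ge0$ and $g(\I)\ge0$, then $g(\ell)=0$ for some $\ell$ with
$0\le\ell\le\I$.
\end{lemma}

\begin{proof}
The set $K:=\{\ell:\ 0\le\ell\le\I,\ g(\ell)\ge0\}$ is compact and contains
$\I$. Let $\ell$ minimize $\sum_k\ell_k$ on $K$, and suppose that $g_i(\ell)>0$
for some $i$. Then $\ell_iv_i(\ell)>0$, so $\ell_i>0$. Lower $\ell_i$ alone, by
an amount small enough that $\ell_i$ and $g_i$ stay positive. For $k\ne i$, the
factor $\ell_k\ge0$ is unchanged, while by Lemma~\ref{lem:monotone} $v_k$ does
not decrease and $|S_k|$ does not increase. So $g_k$ does not decrease. The new
point lies in $K$ and has a smaller sum, a contradiction.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{GAG}}]\label{thm:main}
Suppose that:
\begin{enumerate}
\item the network is radial, connected and passive;
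\item the cost is non-increasing in $\Re S$, $\Im S$ and $v$, and non-decreasing
in $\I$, $\Re s_0$, $\Im s_0$ and $|S|$. Precisely, we require only that
$C(y')\le C(y)$ whenever $y$ and $y'$ have the same schedule and
\begin{equation}\label{eq:order}
\I'\le\I,\qquad S'\geC S,\qquad |S'|\le|S|,\qquad s_0'\leC s_0,\qquad v'\ge v.
\end{equation}
\end{enumerate}
Then for every feasible point $y$ of $(P'_{\SOC})$ there is a feasible point
$y'$ of $(P')$ with the same schedule which satisfies \eqref{eq:order}, and
$\val(P')=\val(P'_{\SOC})$.
\end{theorem}

\begin{proof}
Let $y=(u,S,s_0,v,\I)$ be feasible for $(P'_{\SOC})$. At each node of the
scenario tree we have $(S,s_0,v)=(S(\I),s_0(\I),v(\I))$, with $\I\ge0$ and
$g(\I)\ge0$. By Lemma~\ref{lem:tight}, choose $\I'$ with $0\le\I'\le\I$ and
$g(\I')=0$, and put
\[
y':=\bigl(u,\,S(\I'),\,s_0(\I'),\,v(\I'),\,\I'\bigr).
\]
One choice is made per node, so $y'$ is non-anticipative. It satisfies
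\eqref{eq:flow}--\eqref{eq:voltage} and \eqref{eq:tight} by construction. The
constraints $u\in\mathcal{U}$, \eqref{eq:Rv} and \eqref{eq:RS} involve only the
schedule, which is unchanged. Lemma~\ref{lem:monotone} gives \eqref{eq:order},
and also $v'\le v(0)=\vlin\le\overline v$. Hence $y'$ satisfies
\eqref{eq:limits}, is feasible for $(P')$, and costs no more than $y$.

Taking infima yields $\val(P')\le\val(P'_{\SOC})$, whether or not they are
finite or attained. The reverse inequality holds because \eqref{eq:tight}
implies \eqref{eq:cone}.
\end{proof}

The other two theorems of \cite{GAG} follow as they do there: the first from
$\val(P)\le\val(P')$, the second from Proposition~\ref{prop:redundant}.

\begin{theorem}[A posteriori bound]\label{thm:aposteriori}
In the setting of Theorem~\ref{thm:main},
$\val(P_{\SOC})\le\val(P)\le\val(P'_{\SOC})$. Thus the relaxation gap of $(P)$
is at most $\val(P'_{\SOC})-\val(P_{\SOC})$.\hfill\qed
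\end{theorem}

\begin{theorem}[A priori condition]\label{thm:apriori}
If the hypotheses of Proposition~\ref{prop:redundant} and
Theorem~\ref{thm:main} hold, then $\val(P)=\val(P_{\SOC})$.\hfill\qed
\end{theorem}

\begin{remark}
The statement in \cite{GAG} also takes $C$ to be convex. The proof of
Theorem~\ref{thm:main} uses neither this nor any property of $\mathcal{U}$, and
it never divides by a voltage. Constraint \eqref{eq:RS} enters only through
\eqref{eq:square}, which replaces the estimate of $|S'|^2-|S|^2$ made inside the
induction of \cite[Lemma~2]{GAG}.
\end{remark}

\section{Discussion on applicability}\label{sec:discussion}

\subsection{Recovering the operating point}
The minimizer in Lemma~\ref{lem:tight} is unique and depends only on the
injections. This is the usual least element property of Z-functions
\cite{Tamir}.

\begin{proposition}
In the setting of Lemma~\ref{lem:tight}, any minimizer $\ell$ of $\sum_k\ell_k$
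on $K$ satisfies $\ell\le a$ for every $a\ge0$ with $g(a)\ge0$.
\end{proposition}

\begin{proof}
Let $m$ be the component-wise minimum of $\ell$ and $a$. Given $i$, pick
$c\in\{\ell,a\}$ with $c_i=m_i$. As $0\le m\le c$, Lemma~\ref{lem:monotone}
gives $g_i(m)\ge g_i(c)\ge0$. So $m\in K$, and minimality forces $m=\ell$.
\end{proof}

Thus, among all power flows with the given injections, $y'$ has the lowest
current in every line and, by Lemma~\ref{lem:monotone}, the highest voltage at
every bus. It can be computed by one cone program per node: freeze $s$ and
minimize $\sum_i\I_i$ subject to \eqref{eq:flow}--\eqref{eq:limits} and
\eqref{eq:cone}.

\subsection{Transformers with fixed tap ratios}
In \cite[Section~5.1]{GAG}, fixed tap ratios $\tau_j>0$ are modeled by writing
$\tau_{\pi(i)}^2v_{\pi(i)}$ in place of $v_{\pi(i)}$ in \eqref{eq:voltage} and
in its linearization. This multiplies the constant and each summand in
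\eqref{eq:v} by a fixed positive number, and leaves \eqref{eq:S} unchanged.
Hence $v(\ell)$ is still affine and non-increasing, and $\vlin=v(0)$ is still
non-decreasing in $s$. Nothing else about \eqref{eq:v} was used, so all the
results above hold for this model too.

\section{Conclusion}
Under the restriction of \cite{GAG}, lowering the current in a slack line
preserves all constraints and does not raise the cost. Minimizing the currents
at each node of the scenario tree therefore turns any relaxed solution into a
physical one with the same schedule. This gives the vanishing relaxation gap of
the restricted problem, and with it the a posteriori bound and the a priori
condition, without constructing an iterative scheme.

\end{document}
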